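# THE PRICE OF SEPARATING ESTIMATION FROM OPTIMIZATION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic programs with $n$ unknown parameters, a prior on these parameters, and $T$ observations. The *separate* scheme solves the program at the posterior mean. The *joint* scheme solves it under the posterior predictive distribution and is Bayes optimal. Davarnia, Kocuk and Cornuéjols asked how much risk the first scheme gives up, and bounded the difference for particular objectives and conjugate priors. We bound it for arbitrary priors and general objectives, including the regime $T\ll n$, where the parameter vector cannot in general be estimated. For a normal likelihood, (i) the worst risk difference over bounded programs with $d\le n^{2/3}$ binary variables has exact order $\min\{1,(\sqrt n+d)/T\}$; (ii) for any $d$ and a Poisson number of observations, it vanishes if and only if $T\gg\sqrt n+\min\{d,n^{2/3}\}$; and (iii) for smooth strongly concave objectives it has exact order $n/T^2$, whatever the number of variables. Finally, (iv) the upper bound in (i) extends, up to logarithms, to products of one-parameter exponential families with compact parameter range.

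**Key words.** Stochastic optimization, Bayes risk, Estimate-then-optimize, Posterior predictive distribution, High-dimensional estimation

**AMS subject classifications.** 90C15, 62C10, 62F15

## 1. Introduction.

Our subject is the parametric stochastic program

$$\max_{y\in\mathcal Y}\ \mathbb E_{x|\theta}[f(x,y)].\tag{1}$$

Here $y$ is a decision, and the law of the random vector $x\in\mathbb R^n$ depends on an unknown $\theta\in\mathbb R^n$. The decision maker has a prior for $\theta$ and $T$ observations of $x$ that are independent given $\theta$.

Davarnia, Kocuk and Cornuéjols [7] compare two ways of using this information. The Separate-EO scheme substitutes the posterior mean for $\theta$ in (1). The Joint-EO scheme averages the objective over the posterior, which minimizes the Bayes risk but can be much harder to compute. They give conditions under which the schemes agree, and bound the risk difference for certain piecewise linear programs with conjugate priors. The general question remains: how much data makes it safe to separate estimation from optimization?

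Several works treat related comparisons. Rychener, Kuhn and Sutter [14] interpret end-to-end learning as computing the Bayes decision, and Cameron et al. [6] show that correlations can make two-stage methods arbitrarily worse. Elmachtoub et al. [8] compare separate and integrated methods asymptotically in fixed dimension. See also [15] for regret bounds in smooth problems and [3] for admissibility. McLatchie et al. [11] show that the predictive and plug-in distributions are close once the posterior concentrates. Arguments based on concentration, or on a direct Taylor expansion, need $T\gg n$ for a general prior. The same barrier is familiar for plug-in estimators of smooth functionals [10].

We show that far fewer observations suffice, for every prior. The number required depends on the size of the decision problem, but only up to a point. With $d$ binary variables it is of order $\sqrt n+d$ until $d$ reaches $n^{2/3}$. Under Poisson sampling it then stops growing. For a deterministic sample size and $d>n^{2/3}$ our answer is incomplete: we place it between $n^{2/3}$ and $n^{3/4}$.

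The closest technical work concerns Gaussian denoising. Gao and Jiao [9] prove that the worst-case mean squared Frobenius norm of a posterior covariance has order $n^{3/2}$. Their extremal prior mixes a Gaussian with a random codebook, and we use such a mixture as one block of our construction. Our $n^{3/4}$ bound is a discrete counterpart of their result, proved with the Gaussian comparison used for sample amplification in [1]. Summing decrements of the mean squared error is standard in the analysis of diffusion samplers [4, 13]. These tools do not give the rate $(\sqrt n+d)/T$ at a prescribed sample size. For that we prove a new inequality for the posterior Jensen gap, using the entropy method for data-dependent choices (compare [12]).

Section 2 sets up the problem and states this inequality. Section 3 contains the main theorems and the examples that show their sharpness. Section 4 treats strongly concave programs, Section 5 treats other likelihoods, and Section 6 concludes.

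## 2. Risk Difference and the Jensen Gap.

Until Section 5, the likelihood is $P_\theta=\mathcal N(\theta,I_n)$ and the prior is any probability distribution on $\mathbb R^n$. We write $Qg=\int g\,dQ$. The Euclidean norm is $|\cdot|$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Constants $c,C>0$ are absolute unless stated otherwise, and may change from line to line.

### 2.1. The two schemes.

Given the data $\bar x=(\bar x_1,\dots,\bar x_T)$, put

$$m=\mathbb E[\theta\mid\bar x],\qquad U=\theta-m,\qquad H=\mathbb E[P_\theta\mid\bar x].$$

For $T\ge1$ the posterior has all moments, even when the prior has none. The Separate-EO estimator $\hat y^S$ maximizes $P_mf(\cdot,y)$. The Joint-EO estimator $\hat y^J$ maximizes $Hf(\cdot,y)$. We assume that maximizers exist, and allow any measurable choice among them.

As in [7], the linear risk $\mathcal R^L(\hat y)$ is the expected shortfall of the objective value of $\hat y$ from the optimal value of (1), averaged over the prior and the data. The *risk difference* is

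$$\Delta_T=\mathcal R^L(\hat y^S)-\mathcal R^L(\hat y^J)=\mathbb E\big[Hf(\cdot,\hat y^J)-Hf(\cdot,\hat y^S)\big]\ge0 .$$

Since $\hat y^S$ is optimal under $P_m$,

$$\Delta_T\le\mathbb E\,(H-P_m)\big(f(\cdot,\hat y^J)-f(\cdot,\hat y^S)\big)\le2\,\mathbb E\sup_{y\in\mathcal Y}|(H-P_m)f(\cdot,y)|.\tag{2}$$

To fix the scale, we call (1) *normalized* if

$$|f(x,y)-f(x',y)|\le1+|x-x'|\qquad\text{for all }x,x',y.$$

This includes objectives with values in $[0,1]$ and objectives that are 1-Lipschitz in $x$. In a normalized program, each $g=f(\cdot,y)$ is the sum of the 1-Lipschitz function $\inf_{x'}\{g(x')+|x-x'|\}$ and a function with values in $[0,1]$.

### 2.2. A bound for all priors.

The quantity $(H-P_m)g$ is the gap in Jensen's inequality for the function $\theta\mapsto P_\theta g$ under the posterior. It is an average of quadratic forms in $U$, and $|U|^2$ can be of order $n/T$.

The matrices of these forms have bounded Frobenius norm. If they were independent of the estimation error, the forms would have order $\sqrt n/T$. However, they depend on the data through $m$, which can be a very irregular function. The next lemma removes this dependence at a small entropy cost. We state it for a general likelihood, for use in Section 5.

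**LEMMA 2.1.** *Let the prior be supported on a closed convex set $\Theta\subseteq\mathbb R^n$, and let $T\ge\sqrt n$. Assume the following for some $\kappa,K>0$.*

*(a) There is an estimator $\hat\theta(\bar x)$ whose error $V=\hat\theta-\theta$ satisfies*
$$\mathbb E[\exp(\kappa T\,V^\top BV)\mid\theta]\le e^{\sqrt n}$$
*for all $\theta\in\Theta$ and all positive semidefinite $B$ with $\|B\|_F\le1$.*

*(b) The laws $Q_a$, $a\in\Theta$, of an auxiliary variable $z$ satisfy $\mathrm{KL}(Q_a\|Q_b)\le K|a-b|^2$.*

*For each $j\in[M]$, let $A_{j1}(z),A_{j2}(z),\dots$ be finitely many symmetric matrices with $\sum_k\|A_{jk}(z)\|_F^2\le1$ for all $z$. Fix $r\in[0,1]$, and let $W_j$ be the vector with components*
$$\int U^\top A_{jk}(z)U\ Q_{m+rU}(dz).$$
*Then, with $C$ depending only on $\kappa$ and $K$,*
$$\|U\|_4\le C\sqrt{n/T}\qquad\text{and}\qquad\Big\|\max_{j\in[M]}|W_j|\Big\|_2\le C\,\frac{\sqrt n+\log M}{T}.$$

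For a vector-valued function $g$, let $v(g)^2$ be the supremum over $a\in\mathbb R^n$ of the sum of the variances of its components under $\mathcal N(a,I_n/2)$.

**PROPOSITION 2.2.** *Let $g_1,\dots,g_M$ be vector-valued functions of at most linear growth with $v(g_j)\le1$. For every prior and every $T\ge\sqrt n$,*
$$\Big\|\max_{j\in[M]}|(H-P_m)g_j|\Big\|_2\le C\,\frac{\sqrt n+\log M}{T}.$$

Appendix A contains the proofs of these two results and of the propositions in Section 3.

## 3. General Problem Structures.

For $d\ge1$, let $\Gamma(n,d,T)$ be the supremum of $\Delta_T$ over all priors and all programs with $0\le f\le1$ and $|\mathcal Y|\le2^d$. This class includes every bounded program in $d$ binary variables, with arbitrary constraints.

**THEOREM 3.1.** *For all $n,d,T\ge1$,*
$$c\min\Big\{1,\frac{\sqrt n+\min\{d,n^{2/3}\}}{T}\Big\}\le\Gamma(n,d,T)\le C\min\Big\{1,\frac{\sqrt n+\min\{d,n^{3/4}\}}{T}\Big\}.$$
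*In particular, for $d\le n^{2/3}$,*
$$\Gamma(n,d,T)\asymp\min\Big\{1,\frac{\sqrt n+d}{T}\Big\}.$$

Next suppose that both schemes receive $N=1+\mathrm{Poisson}(T)$ observations, with $N$ independent of everything else. This is the natural model when records arrive at random during a fixed period. Let $\Gamma^P(n,d,T)$ be the supremum of $\mathbb E\Delta_N$ over the same class.

**THEOREM 3.2.** *Along any sequence of positive integer triples $(n,d,T)$,*
$$\Gamma^P(n,d,T)\to0\quad\Longleftrightarrow\quad\frac{T}{\sqrt n+\min\{d,n^{2/3}\}}\to\infty .$$
*Moreover, $\mathbb E\Delta_N\le C(n^{2/3}/T)^{3/4}$ for every prior and every normalized program, with no restriction on $\mathcal Y$.*

The lower bounds hold however the schemes break ties. We collect the ingredients below and prove both theorems in Section 3.3.

### 3.1. When the separate and joint estimators are close in risk.

**COROLLARY 3.3.** *Let (1) be normalized and let $T\ge\sqrt n$. For every prior, $\Delta_T\le C(\sqrt n+d)/T$ in each of the following cases:*

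*(i) $|\mathcal Y|\le2^d$;*

*(ii) $\mathcal Y$ lies in the unit ball of $\mathbb R^d$ and $f$ is 1-Lipschitz in $y$.*

*Proof.* (i): By the Gaussian Poincaré inequality, a 1-Lipschitz function has variance at most $1/2$ under $\mathcal N(a,I_n/2)$. The decomposition in Section 2.1 therefore gives $v(f(\cdot,y))\le2$. Apply (2) and Proposition 2.2.

(ii): Let $\mathcal Y_{-1}=\{y^\circ\}\subseteq\mathcal Y$. For $j\ge0$, let $\mathcal Y_j\subseteq\mathcal Y$ be a $2^{-j}$-net with at most $(1+2^{j+1})^d$ points. Link each $y\in\mathcal Y_j$ to a nearest $y'\in\mathcal Y_{j-1}$, so that $|f(\cdot,y)-f(\cdot,y')|\le2^{1-j}$. Applying Proposition 2.2 to the links at each level and summing gives
$$\mathbb E\sup_y\big|(H-P_m)(f(\cdot,y)-f(\cdot,y^\circ))\big|\le C\sum_{j\ge0}2^{-j}\,\frac{\sqrt n+(j+2)d}{T}.$$
The first inequality in (2) completes the proof. ∎

Case (ii) needs neither convexity nor smoothness. After rescaling, it covers continuous piecewise linear objectives with finitely many pieces on bounded feasible regions, including nonseparable ones.

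The next bounds do not involve the feasible region. Write $e_t$ for $\mathbb E|\theta-m|^2$ when there are $t$ observations.

**PROPOSITION 3.4.** *For every prior and every normalized program,*

*(i) $\Delta_t^2\le9(e_t-e_{t+1})$ for $t\ge1$, and hence $\sum_{t\ge T}\Delta_t^2\le9n/T$;*

*(ii) $\Delta_T\le Cn^{3/4}/T$;*

*(iii) $\Delta_T\le C\sqrt n/T$ if the prior is log-concave or has independent coordinates.*

Part (iii) includes all normal priors. It shows that the term $d$ in Theorem 3.1 can only come from priors that are both dependent and not log-concave.

### 3.2. When the separate estimator fails.

To handle both sampling models at once, we allow any sample size in the window
$$\mathcal T=\{t\in\mathbb N:\ T\le t\le T+3\sqrt T\}.$$
The term $\sqrt n$ already appears with two decisions and independent parameters. Its cause is that the posterior mean is systematically shorter than $\theta$.

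*Example 3.5.* Let $b^2=1/(16\max\{T,\sqrt n\})$, and let the $\theta_i$ be independent and uniform on $\{-b,b\}$. Then $|\theta|^2=u_0:=nb^2\le\sqrt n/16$.

With $t\in\mathcal T$ observations, $m_i=b\tanh(bS_i)$, where $S_i$ is the sum of their $i$th coordinates. Since $tb^2\le1/4$,
$$\mathbb Em_i^2\le b^2(t^2b^4+tb^2)\le5b^2/16 .$$
Markov's inequality gives $\mathbb P(|m|^2<u_0/2)\ge3/8$.

Put $\sigma=1/(2\sqrt n)$ and $\beta=\sigma/(1+4\sigma^2)$, and define
$$h(x)=\tfrac16\operatorname{Im}\big[(1-2\mathrm i\sigma)^{n/2}e^{\mathrm i\sigma|x|^2}\big].$$
Then $|h|\le\frac16(1+1/n)^{n/4}<\frac14$. The characteristic function of the noncentral chi-square distribution gives
$$P_ah=G(|a|^2),\qquad G(u)=\tfrac16e^{-2\sigma\beta u}\sin(\beta u).$$
On $[0,u_0]$ we have $\beta u\le1/32$ and $2\sigma\le1$, so $G'(u)\ge\beta/12\ge1/(48\sqrt n)$.

Take $\mathcal Y=\{0,1\}$ and
$$f(x,y)=\tfrac12+y\big(G(u_0/2)-h(x)\big)\in[0,1].$$
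For every $\theta$ in the support of the prior, decision $1$ is worse than decision $0$ by at least $u_0/(96\sqrt n)$. The separate scheme chooses decision $1$ whenever $|m|^2<u_0/2$. Hence
$$\Delta_t\ge c\min\{1,\sqrt n/T\}\qquad\text{for all }t\in\mathcal T.\quad■$$

The term $d$ has a different cause. In a block of $k$ parameters, the posterior can be divided between two distant explanations of the data, with probability of order $k^{-1/2}$. Its mean then lies between them, and a decision that looks good there is bad under both explanations. With $\sqrt k$ blocks, this happens in some block with constant probability. The construction uses $k^{3/2}$ parameters, which accounts for the exponent $2/3$.

**PROPOSITION 3.6.** *There is an absolute constant $k_0$ with the following property. Let $k$ be an integer with $k_0\le k\le\min\{n^{2/3},T\}$, and let $N\ge1$ be an independent random sample size. Then there are a prior and a program with $0\le f\le1$ and $|\mathcal Y|\le2^k$ such that*
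$$\mathbb E\Delta_N\ge c\,\mathbb P(N\in\mathcal T)\,\frac kT .$$

### 3.3. Proofs of the main theorems.

*Proof of Theorem 3.1.* The upper bound follows from $\Delta_T\le1$, Corollary 3.3(i) and Proposition 3.4(ii).

For the lower bound, let $k=\lfloor\min\{d,n^{2/3},T\}\rfloor$. Example 3.5 gives $\Gamma\ge c\min\{1,\sqrt n/T\}$. If $k\ge k_0$, Proposition 3.6 with $N=T$ gives $\Gamma\ge ck/T$. If $k<k_0$, the same inequality follows from Example 3.5 after reducing $c$. Averaging the two lower bounds gives the claim. ∎

*Proof of Theorem 3.2.* A Poisson variable with integer mean $T$ has median $T$. Chebyshev's inequality then gives $\mathbb P(N\in\mathcal T)\ge1/4$. Thus the lower bound of Theorem 3.1 also holds for $\Gamma^P$, which proves necessity.

Since $\mathbb E[1/N]\le1/T$, Theorem 3.1 gives $\Gamma^P\le C(\sqrt n+d)/T$. Also, $\mathbb P(N\le T/2)\le e^{-T/8}$ and $\max_t\mathbb P(N=t)\le C/\sqrt T$. By Proposition 3.4(i),
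$$(\mathbb E\Delta_N)^2\le\mathbb E\Delta_N^2\le9ne^{-T/8}+\frac{C}{\sqrt T}\cdot\frac nT\le\frac{Cn}{T^{3/2}}.$$
This is the last assertion of the theorem. Sufficiency follows from the first bound when $d\le n^{2/3}$ and from the second otherwise. ∎

## 4. Strongly Concave Structures.

Curvature removes the dependence on the number of decision variables altogether. Let $\mathcal Y$ be a nonempty closed convex set in a Euclidean space of any dimension. Assume that

- $f(x,\cdot)$ is $\alpha$-strongly concave with $L$-Lipschitz gradient for every $x$;
- $|\nabla_yf(x,y)-\nabla_yf(x',y)|\le D$ for all $x,x',y$;
- each $f(\cdot,y)$ has at most linear growth.

Let $y^*(\theta)$ be the solution of (1). The quadratic risk of [7] is $\mathcal R^Q(\hat y)=\mathbb E|\hat y-y^*(\theta)|^2$.

**THEOREM 4.1.** *For every prior and every $T\ge2\sqrt n$,*
$$\Delta_T\le C\,\frac{n}{T^2},\qquad\mathcal R^Q(\hat y^S)\le C\Big(\frac1T+\frac n{T^2}\Big),$$
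*where $C$ depends only on $\alpha$, $L$ and $D$. In both bounds, the term $n/T^2$ is attained up to a constant by a program with one variable and $\alpha=L=D=1$.*

*Proof.* Let $y_Q$ maximize $Qf(\cdot,y)$. For two laws $Q$ and $Q'$, strong concavity and the first-order optimality conditions give
$$\frac\alpha2|y_Q-y_{Q'}|^2\le Qf(\cdot,y_Q)-Qf(\cdot,y_{Q'})\le\frac1{2\alpha}\big|(Q-Q')\nabla_yf(\cdot,y_{Q'})\big|^2.\tag{3}$$

We first use half of the data to locate the joint solution. Let $\hat P$ be the empirical law of the first $\lfloor T/2\rfloor$ observations. Put
$$y_0=y_{\hat P},\qquad\eta=|(\hat P-P_\theta)\nabla_yf(\cdot,y^*(\theta))|.$$
Given $\theta$, the variable $\eta$ is the norm of an average of independent centered vectors of length at most $D$. Hence $\|\eta\|_4\le C/\sqrt T$.

By (3), $|y_0-y^*(\theta)|\le\eta/\alpha$. The Lipschitz property of the gradient then gives $|(\hat P-P_\theta)\nabla_yf(\cdot,y_0)|\le C\eta$. Using (3) with the two laws exchanged,
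$$P_\theta f(\cdot,y^*(\theta))-P_\theta f(\cdot,y_0)\le C\eta^2 .$$
It follows that
$$\frac\alpha2|\hat y^J-y_0|^2\le Hf(\cdot,\hat y^J)-Hf(\cdot,y_0)\le C\,\mathbb E[\eta^2\mid\bar x],$$
so $\|\hat y^J-y_0\|_4\le C/\sqrt T$.

Next let $\delta(y)=|(H-P_m)\nabla_yf(\cdot,y)|$, and condition on the first half of the data. The point $y_0$ is now fixed, and the current posterior serves as a prior for the remaining observations, of which there are at least $T/2\ge\sqrt n$. Proposition 2.2 holds for every prior, so it yields
$$\|\delta(y_0)\|_2\le C\sqrt n/T.$$

The function $\delta$ is $2L\tau$-Lipschitz, where $\tau=\mathrm{TV}(H,P_m)$. We have $\tau\le\min\{1,\mathbb E[|U|\mid\bar x]\}$, so Lemma 2.1 gives $\|\tau\|_4\le C\sqrt{n/T}$. Therefore
$$\|\delta(\hat y^J)\|_2\le\|\delta(y_0)\|_2+2L\|\tau\|_4\|\hat y^J-y_0\|_4\le C\sqrt n/T .$$

By (3), $|\hat y^S-\hat y^J|\le\delta(\hat y^J)/\alpha$, and so $\delta(\hat y^S)\le(1+2L/\alpha)\delta(\hat y^J)$. One more application of (3) gives
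$$\Delta_T\le\frac{\mathbb E\,\delta(\hat y^S)^2}{2\alpha}\le\frac{Cn}{T^2}.$$
The bound on $\mathcal R^Q$ follows from the triangle inequality through $\hat y^J$ and $y_0$.

For sharpness, use the prior and the function $h$ of Example 3.5, with $\mathcal Y=\mathbb R$ and $f(x,y)=yh(x)-y^2/2$. Then $y^*(\theta)=\hat y^J=G(u_0)$ and $\hat y^S=G(|m|^2)$. Hence $2\Delta_T=\mathcal R^Q(\hat y^S)\ge cn/T^2$. ∎

Table 1 summarizes the results for the normal likelihood.

| Program | Prior | Sampling | Order of $T$ at which the worst risk difference becomes small |
|---|---|---|---|
| Bounded, $d\le n^{2/3}$ binary variables | any | fixed or Poisson | $\sqrt n+d$ |
| Bounded, any $\mathcal Y$ | any | Poisson | $n^{2/3}$ |
| Bounded, any $\mathcal Y$ | any | fixed | between $n^{2/3}$ and $n^{3/4}$ |
| Bounded, any $\mathcal Y$ | independent coordinates | fixed | $\sqrt n$ |
| Smooth, strongly concave | any | fixed | $\sqrt n$ |

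TABLE 1. *Sample sizes at which the Separate-EO scheme catches up with the Joint-EO scheme.*

## 5. Other Likelihoods.

Suppose now that the coordinates of $x$ are independent given $\theta$, and that $x_i$ has density $\exp(\theta_ix_i-\psi(\theta_i))$ with respect to a fixed nondegenerate measure on $\mathbb R$. Let $I$ be a compact interval in the interior of the natural parameter space. This setting includes the exponential and geometric likelihoods studied in [7], as well as the Poisson and Bernoulli likelihoods. The constants in this section depend on the family, on $I$, and on the function $w$ below.

**THEOREM 5.1.** *Let $0\le f\le1$ and $|\mathcal Y|\le2^d$. For every prior on $I^n$,*
$$\Delta_T\le C\log^2(2n)\,\frac{\sqrt n+d}{T}.$$
*The same holds if the separate scheme plugs in the posterior means of the parameters $w(\theta_i)$, where $w$ is $C^2$ with nonvanishing derivative on $I$.*

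*Proof.* We may assume $T\ge\sqrt n$. We begin by checking the hypotheses of Lemma 2.1.

Choose a bounded function $\chi$, with bounded first and second derivatives, such that $\chi(\psi'(a))=a$ on $I$. Let $\hat\theta_i$ be $\chi$ applied to the $i$th sample mean. Given $\theta$, the errors $V_i$ are independent, and Taylor's formula gives $|\mathbb E[V_i\mid\theta]|\le C/T$. They are also bounded, so Bernstein's inequality gives
$$\mathbb P(|V_i|>u\mid\theta)\le2e^{-cTu^2}\qquad\text{for all }u>0.$$
Thus $\tilde V=\sqrt T(V-\mathbb E[V\mid\theta])$ satisfies $\mathbb E[e^{b^\top\tilde V}\mid\theta]\le e^{C|b|^2}$ for all $b\in\mathbb R^n$.

Take $b=2\sqrt\kappa B^{1/2}\xi$ and average over a standard normal vector $\xi$. For small $\kappa$, this gives
$$\mathbb E[e^{2\kappa\tilde V^\top B\tilde V}\mid\theta]\le\mathbb Ee^{4C\kappa\,\xi^\top B\xi}\le e^{C'\kappa\sqrt n}.$$
Since $TV^\top BV\le2\tilde V^\top B\tilde V+Cn/T$ and $n/T\le\sqrt n$, hypothesis (a) holds for small $\kappa$. Hypothesis (b) holds for $Q_a=P_a\otimes P_a$, because $\psi''$ is bounded on $I$. We also note that $\mathbb EU_i^4\le16\,\mathbb EV_i^4\le C/T^2$.

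Let $g=f(\cdot,y)$ and $F(a)=P_ag$. Taylor's formula gives
$$(H-P_m)g=\int_0^1(1-r)\,\mathbb E[U^\top\nabla^2F(m+rU)U\mid\bar x]\,dr .$$
We treat the diagonal and off-diagonal parts of the Hessian in turn.

Put $s_i=x_i-\psi'(a_i)$. The diagonal entries are $P_a[g\,(s_i^2-\psi''(a_i))]$. The variables $s_i^2-\psi''(a_i)$ are independent and centered, with bounded variances. By Bessel's inequality, the squares of the diagonal entries sum to at most $C$. Their contribution is therefore at most $C(\sum_iU_i^4)^{1/2}$ for all $y$ simultaneously, and this has mean at most $C\sqrt n/T$.

The off-diagonal entries are $P_a[g\,s_is_j]$. Given $z=(x,x')$ and independent uniform signs $\varepsilon_i$, let $x^\varepsilon$ take its $i$th coordinate from $x$ if $\varepsilon_i=1$ and from $x'$ otherwise. With $\delta=x-x'$, define
$$A_{ij}(z)=\delta_i\delta_j\,\mathbb E_\varepsilon[g(x^\varepsilon)\varepsilon_i\varepsilon_j]\quad(i\ne j),\qquad A_{ii}(z)=0.$$
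Under $Q_a$, the vectors $x^\varepsilon$ and $x^{-\varepsilon}$ are independent with law $P_a$, and $\varepsilon_i\delta_i=x_i^\varepsilon-x_i^{-\varepsilon}$. Hence $\int A_{ij}\,dQ_a=P_a[g\,s_is_j]$ for $i\ne j$. Bessel's inequality in the signs gives $\|A(z)\|_F\le\sqrt2\,|\delta|_\infty^2$.

Let $\ell=C_1\log(2n)$. By Lemma 2.1, the matrices $A(z)\mathbf 1\{|\delta|_\infty\le\ell\}$ contribute at most $C\ell^2(\sqrt n+d)/T$ to the expected maximum over $y$. The $\delta_i$ have exponential tails uniformly in $a$, so for large $C_1$,
$$\sup_a\int|\delta|_\infty^2\mathbf 1\{|\delta|_\infty>\ell\}\,dQ_a\le1/n.$$
The remaining contribution is thus at most $C\,\mathbb E|U|^2/n\le C/T$. Inequality (2) proves the first claim.

For the second claim, the scheme uses the natural parameter $a_i=w^{-1}(\mathbb E[w(\theta_i)\mid\bar x])$. Taylor's formula gives $|a_i-m_i|\le C\,\mathbb E[U_i^2\mid\bar x]$. By Pinsker's inequality,
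$$\mathbb E\,\mathrm{TV}(P_a,P_m)\le C\,\mathbb E|a-m|\le C\sqrt n/T.$$
Replacing $P_m$ by $P_a$ in (2) therefore preserves the bound. ∎

## 6. Conclusion.

The Separate-EO scheme approaches the Bayes risk long before the data determine the parameters. In the worst case, its loss has two parts. Shrinkage of the posterior mean costs $\sqrt n/T$. A posterior divided between distant explanations costs a further $d/T$, for $d$ up to $n^{2/3}$. The second cost is absent for independent or log-concave priors, and the number of variables is also irrelevant for smooth strongly concave objectives.

The case of a deterministic sample size with $d>n^{2/3}$ is not settled here. We conjecture that the lower bound in Theorem 3.1 is sharp in that range as well.

## Appendix A. Proofs.

*Proof of Lemma 2.1.* We use two standard facts. The first is the entropy inequality [5]
$$\int\varphi\,dQ\le\mathrm{KL}(Q\|Q')+\log\int e^\varphi\,dQ'.\tag{4}$$
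The second is that if $X\ge0$ and $\mathbb Ee^X\le e^b$ with $b\ge1$, then $\|X\|_2\le Cb$. This holds because $\mathbb P(X>b+u)\le e^{-u}$.

Let $\theta'$ be a draw from the posterior, independent of $\theta$ given $\bar x$, and put $V'=\hat\theta-\theta'$. Then $(\theta',\bar x)$ has the same law as $(\theta,\bar x)$, and
$$U=\mathbb E[V'\mid\bar x]-V.$$
Hypothesis (a) with $B=I_n/\sqrt n$ gives $\|V\|_4^2\le Cn/T$. Hence $\|U\|_4\le2\|V\|_4\le C\sqrt{n/T}$.

Let $|A|$ denote the matrix absolute value, and define
$$\varphi_j(z,v)=\Big(\sum_k\big(v^\top|A_{jk}(z)|\,v\big)^2\Big)^{1/2}.$$
As a function of $v$, this is convex, even and homogeneous of degree two. Write $a=m+rU$, which is a function of $(\bar x,\theta)$. Jensen's inequality gives
$$|W_j|\le\int\varphi_j(z,U)\,Q_a(dz)\le2\int\varphi_j(z,V)\,Q_a(dz)+2\,\mathbb E\Big[\int\varphi_j(z,V')\,Q_a(dz)\,\Big|\,\bar x,\theta\Big].\tag{5}$$

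We compare $Q_a$ with $Q_\theta$ in the first term, and with $Q_{\theta'}$ in the second. Define
$$\Lambda=\max_j\log\int e^{\kappa T\varphi_j(z,V)}\,Q_\theta(dz)\ge0,$$
and define $\Lambda'$ in the same way from $(\theta',V')$. By (4), (5) and hypothesis (b),
$$\frac{\kappa T}{2}\max_j|W_j|\le K|a-\theta|^2+\Lambda+\mathbb E\big[K|a-\theta'|^2+\Lambda'\mid\bar x,\theta\big].\tag{6}$$

We have $|a-\theta|\le|U|$ and $|a-\theta'|\le|U|+|\theta'-m|$, where $\theta'-m$ has the law of $U$. So both squared distances in (6) have $L^2$ norm at most $Cn/T\le C\sqrt n$.

It remains to bound $\Lambda$, which has the same law as $\Lambda'$. Fix $j$ and $z$. Omitting zero matrices, put $w_k=\|A_{jk}(z)\|_F^2$ and $B_k=|A_{jk}(z)|/\sqrt{w_k}$. Then
$$\varphi_j(z,V)^2=\sum_kw_k(V^\top B_kV)^2,\qquad\sum_kw_k\le1.$$
The function $u\mapsto\cosh\sqrt u$ is convex on $[0,\infty)$. Hypothesis (a) therefore gives
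$$\mathbb E[e^{\kappa T\varphi_j(z,V)}\mid\theta]\le2\sum_kw_k\,\mathbb E[\cosh(\kappa TV^\top B_kV)\mid\theta]+2\Big(1-\sum_kw_k\Big)\le2e^{\sqrt n}.$$
The law $Q_\theta$ depends only on $\theta$, so we may integrate this bound in $z$. Summing over $j$ gives $\mathbb Ee^\Lambda\le2Me^{\sqrt n}$. Thus $\|\Lambda\|_2\le C(\sqrt n+\log M)$, and taking $L^2$ norms in (6) completes the proof. ∎

*Proof of Proposition 2.2.* Let $\hat\theta$ be the sample mean and let $\kappa=1/4$. If $B$ is positive semidefinite with $\|B\|_F\le1$ and eigenvalues $b_i$, then
$$\mathbb E[e^{TV^\top BV/4}\mid\theta]=\prod_i(1-b_i/2)^{-1/2}\le e^{\operatorname{tr}B/2}\le e^{\sqrt n}.$$
Let $Q_a=\mathcal N(a,I_n/2)$, so that $\mathrm{KL}(Q_a\|Q_b)=|a-b|^2$. Both hypotheses of Lemma 2.1 hold.

Let $g_{jk}$ be the components of $g_j$. For a standard normal vector $\xi$, the Hessian of $z\mapsto Q_zg_{jk}$ is
$$A_{jk}(z)=2\,\mathbb E\big[g_{jk}(z+\xi/\sqrt2)(\xi\xi^\top-I_n)\big].$$
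The variables $\xi_i\xi_l$ for $i<l$, together with the variables $(\xi_i^2-1)/\sqrt2$, are centered and orthonormal. Bessel's inequality gives
$$\sum_k\|A_{jk}(z)\|_F^2\le8\,v(g_j)^2\le8.$$

Since $P_ag_{jk}=\int Q_zg_{jk}\,Q_a(dz)$, the Hessian of $a\mapsto P_ag_{jk}$ is $\int A_{jk}\,dQ_a$. Expand $P_\theta g_{jk}$ about $m$. The linear term has posterior mean zero, so
$$(H-P_m)g_{jk}=\int_0^1(1-r)\,\mathbb E\Big[\int U^\top A_{jk}(z)U\,Q_{m+rU}(dz)\,\Big|\,\bar x\Big]dr .$$
The result follows from Lemma 2.1 applied to $A_{jk}/\sqrt8$, together with the inequalities of Jensen and Minkowski. ∎

*Proof of Proposition 3.4.* Let $m_t$ be the posterior mean after $t$ observations. Comparison with the sample mean gives $e_t\le n/t$. Orthogonality gives $e_t-e_{t+1}=\mathbb E|m_{t+1}-m_t|^2$.

(i): Given $t$ observations, the density of $H$ with respect to $P_{m_t}$ is
$$q(x)=\mathbb E\big[e^{U^\top(x-m_t)-|U|^2/2}\mid\bar x\big].$$
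Its logarithmic gradient is $\nabla\log q(x)=\mathbb E[\theta\mid\bar x,\bar x_{t+1}=x]-m_t$. Put $J=\mathrm{KL}(H\|P_{m_t})$. The Gaussian logarithmic Sobolev inequality, Talagrand's transport inequality and Pinsker's inequality [2, 5] state respectively that
$$J\le\tfrac12\int|\nabla\log q|^2\,dH,\qquad W_1(H,P_{m_t})\le\sqrt{2J},\qquad\mathrm{TV}(H,P_{m_t})\le\sqrt{J/2},$$
where $W_1$ is the Wasserstein distance.

As $H$ is the conditional law of $\bar x_{t+1}$, the first inequality gives $\mathbb EJ\le(e_t-e_{t+1})/2$. The other two, with the decomposition in Section 2.1, give
$$\sup_y|(H-P_{m_t})f(\cdot,y)|\le3\sqrt{J/2}.$$
Now (2) yields $\Delta_t\le3\sqrt{e_t-e_{t+1}}$. Summing over $t\ge T$ proves the second assertion.

(ii): It suffices to prove
$$e_t-e_{t+1}\le Cn^{3/2}/t^2.\tag{7}$$
For $t<2\sqrt n$, this follows from $e_t\le n/t$. Otherwise, regard $m_{t+1}$ as a function of the sample mean, and apply this function to the mean of only $t$ observations. The resulting estimator cannot beat $m_t$, so
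$$e_t\le\mathbb E\big[|\theta-m_{t+1}|^2R\big].$$
Here $R$ is the density of $\mathcal N(0,I_n/t)$ with respect to $\mathcal N(0,I_n/(t+1))$, evaluated at the error of the mean of $t+1$ observations. We have $\mathbb ER=1$ and
$$\operatorname{Var}R=(1-t^{-2})^{-n/2}-1\le Cn/t^2.$$
Also $\|\theta-m_{t+1}\|_4^2\le Cn/t$. The Cauchy–Schwarz inequality gives (7).

(iii): For independent coordinates, sum the case $n=1$ of (7) over the coordinates to get $e_t-e_{t+1}\le Cn/t^2$.

For a log-concave prior, the posterior after $t+1$ observations is $(t+1)$-strongly log-concave. By the Brascamp–Lieb inequality [2], its covariance is at most $I_n/(t+1)$. This covariance is the Jacobian of $m_{t+1}$ with respect to the last observation, so $m_{t+1}$ is $1/(t+1)$-Lipschitz in that observation. The mean total conditional variance of the last observation is $n+e_t$. Therefore
$$e_t-e_{t+1}\le\frac{n+e_t}{(t+1)^2}\le\frac n{t^2}.$$
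In both cases, apply (i). ∎

*Proof of Proposition 3.6.* Fix $\rho=10^{-5}$ and let $M=\lceil(1+\rho)^{k/2}\rceil$. We construct the prior and the program at random, and bound the average of $\Delta_t$ for each $t\in\mathcal T$. Throughout, $k$ is sufficiently large.

*The prior.* Choose $\lfloor\sqrt k\rfloor$ disjoint blocks of $k$ coordinates, and set the remaining coordinates of $\theta$ to zero. For each block independently, draw a codebook $v_1,\dots,v_M$ of independent standard normal vectors in $\mathbb R^k$. Given the codebooks, the blocks of $\theta$ are independent, and block $b$ is
$$\theta_b=\sqrt{\rho/T}\,u_b,\qquad u_b\sim\tfrac12\mathcal N(0,I_k)+\tfrac12\,\mathrm{Unif}\{v_1,\dots,v_M\}.$$

Call $v\in\mathbb R^k$ *regular* if $k/2\le|v|^2\le2k$. A standard normal vector fails to be regular with probability at most $2e^{-k/16}$. Define the overlap $O(u,v)=u^\top v/|v|^2$.

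*The program.* There is one *safe* decision, with $f=1/2$. For each block $b$ and each regular codeword $v$ of that block, there is a *risky* decision $(b,v)$ with
$$f(x,(b,v))=\frac12+\frac14\Big[\cos\Big(\frac{x_b^\top v}{|v|}-\frac{\omega_v}2\Big)-e^{-1/2}\cos\frac{\omega_v}3\Big],\qquad\omega_v=\sqrt{\rho/T}\,|v| .$$
Then $0\le f\le1$ and $|\mathcal Y|\le1+\sqrt k\,M\le2^k$. Moreover,
$$\frac{\rho k}{2T}\le\omega_v^2\le\frac{2\rho k}T\le1.$$

At any parameter whose block $b$ equals $\sqrt{\rho/T}\,u$, the expected advantage of $(b,v)$ over the safe decision is
$$\frac{e^{-1/2}}4\Big[\cos\big(\omega_v(O(u,v)-\tfrac12)\big)-\cos\frac{\omega_v}3\Big].\tag{8}$$
This advantage is always at most $k/T$. It is positive if $|O-\frac12|<\frac13$, and it is at most $-ck/T$ if $0.4\le|O-\frac12|\le0.6$.

*All risky decisions are bad at the true parameter.* Condition on the mixture component and codeword index selected in a block. Each codeword $v$ then either equals $u_b$, giving overlap $1$, or is independent of $u_b$. In the second case, for regular $u_b$,
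$$\mathbb P\big(|u_b^\top v|>k/20\mid u_b\big)\le2e^{-k/1600}.$$
Let $\mathcal G$ be the event that every regular codeword, in every block, has overlap with $u_b$ equal to $1$ or lying in $[-0.1,0.1]$. A union bound gives
$$\mathbb P(\mathcal G^c)\le\sqrt k\,\big(2e^{-k/16}+2Me^{-k/1600}\big),$$
which tends to zero as $k\to\infty$. On $\mathcal G$, every risky decision is worse than the safe one by at least $ck/T$.

*Some risky decision looks good at the posterior mean.* Fix $t\in\mathcal T$ and one block, and drop the index $b$. A sufficient statistic for the block is
$$w=\sqrt s\,u+Z,\qquad s=\rho t/T,\qquad Z\sim\mathcal N(0,I_k).$$
Since $k\le T$, we have $\rho\le s\le\rho(1+3/\sqrt k)\le2\rho$.

Under the Gaussian component of the prior, $w$ has law $\mathcal N(0,(1+s)I_k)$. The posterior of $u$ under that component is $\mathcal N(\mu,I_k/(1+s))$, where $\mu=\sqrt s\,w/(1+s)$. Let $\ell(v)$ be the ratio at $w$ of the density of $\mathcal N(\sqrt s\,v,I_k)$ to that of $\mathcal N(0,(1+s)I_k)$, and put $L_j=\ell(v_j)/M$. The posterior mean under the full prior is
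$$\hat u=\frac{\mu+\sum_jL_jv_j}{1+\sum_jL_j}.\tag{9}$$

Call the block *split* if $|O(\hat u,v)-\frac12|<\frac13$ for some regular codeword $v$. We claim that, over the codebook, the parameter and the data,
$$\mathbb P(\text{the block is split})\ge c/\sqrt k.\tag{10}$$
With probability $1/2$, the vector $u$ is a codeword. By symmetry, it suffices to prove (10) conditionally on the selected codeword being $v_1$.

Let $\tilde w=w/\sqrt{1+s}$. Then
$$\log L_1=\tfrac k2\log(1+s)-\log M+\tfrac12(\tilde w-Z)^\top(\tilde w+Z).$$
The deterministic part lies in $[-1,\sqrt k]$. The vectors $\tilde w-Z$ and $\tilde w+Z$ are independent and normal, with coordinate variances $2(1\mp(1+s)^{-1/2})$. So the random part has the law of
$$\sqrt{s/(1+s)}\ \xi^\top\xi'$$
for independent standard normal vectors $\xi,\xi'\in\mathbb R^k$.

Given a regular $\xi'$, this random part is a centered normal variable with variance between $ck$ and $Ck$. Consequently $\mathbb P(1\le L_1\le2)\ge c/\sqrt k$. Irregular vectors are exponentially unlikely, so the event
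$$\mathcal E=\{1\le L_1\le2,\ v_1\text{ and }Z\text{ are regular}\}$$
also has probability at least $c/\sqrt k$. This event is determined by $(v_1,w)$. On it,
$$|O(\mu,v_1)|\le s+\sqrt s\,|Z|/|v_1|\le2\rho+2\sqrt{2\rho}<0.01 .$$

Now consider the other codewords, which are independent of $(v_1,w)$. Put
$$R_0=\sum_{j\ge2}L_j,\qquad R_1=\sum_{j\ge2}L_j\,|(v_j-\mu)^\top v_1| .$$
By Bayes' formula, $\ell(v)$ times the standard normal density is the density of $\mathcal N(\mu,I_k/(1+s))$. Hence
$$\mathbb E[R_0\mid v_1,w]\le1,\qquad\mathbb E[R_1\mid v_1,w]\le|v_1|.$$
By Markov's inequality, both $R_0\le3$ and $R_1\le3|v_1|$ hold with conditional probability at least $1/3$.

When these two bounds and $\mathcal E$ hold, the weight $p=L_1/(1+L_1+R_0)$ lies in $[1/5,2/3]$. Formula (9) then gives
$$|O(\hat u,v_1)-p|\le|O(\mu,v_1)|+3/|v_1|\le0.02 .$$
Thus $|O(\hat u,v_1)-\frac12|\le0.32$, and the block is split. This proves (10).

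*The risk difference.* The blocks, together with their codebooks and data, are independent. By (10), at least one of the $\lfloor\sqrt k\rfloor$ blocks is split with probability at least some absolute $c_0>0$. In that case (8) shows that a risky decision is strictly better than the safe one under $P_m$. The separate scheme must then choose a risky decision.

The joint scheme does at least as well as always choosing the safe decision. So $\Delta_t$ is at least the expected loss of $\hat y^S$ relative to that decision. This loss is nonnegative on $\mathcal G$, and it is at least $ck/T$ if $\mathcal G$ holds and some block is split. Outside $\mathcal G$ it is at least $-k/T$. Averaging over the codebooks,
$$\mathbb E_{\rm codebooks}\,\Delta_t\ge\big[c\,(c_0-\mathbb P(\mathcal G^c))-\mathbb P(\mathcal G^c)\big]\frac kT\ge c'\,\frac kT$$
for all $k\ge k_0$ and all $t\in\mathcal T$.

For the remaining sample sizes, $\Delta_t\ge0$. Averaging also over $N$, we conclude that some fixed choice of codebooks has the required property. ∎

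## REFERENCES

[1] B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.

[2] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] A. Basu, T. Nguyen, and A. Sun. Admissibility of solution estimators for stochastic optimization. arXiv:1901.06976, 2019.

[4] J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. In *Proceedings of ICLR*, 2024.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] C. Cameron, J. Hartford, T. Lundy, and K. Leyton-Brown. The perils of learning before optimizing. arXiv:2106.10349, 2021.

[7] D. Davarnia, B. Kocuk, and G. Cornuéjols. Bayesian solution estimators in stochastic optimization. Manuscript.

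[8] A. N. Elmachtoub, H. Lam, H. Zhang, and Y. Zhao. Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. arXiv:2304.06833, 2023.

[9] Y. Gao and Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.

[10] V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57, 2021.

[11] Y. McLatchie, E. Fong, D. T. Frazier, and J. Knoblauch. Predictive performance of power posteriors. arXiv:2408.08806, 2024.

[12] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *Proceedings of AISTATS*, 2016.

[13] G. Reeves and H. D. Pfister. Information-theoretic proofs for diffusion sampling. Preprint, 2025.

[14] Y. Rychener, D. Kuhn, and T. Sutter. End-to-end learning for stochastic optimization: A Bayesian perspective. arXiv:2306.04174, 2023.

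[15] S. Tan and P. I. Frazier. Regret bounds and experimental design for estimate-then-optimize. arXiv:2210.15576, 2022.
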